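# Linear Convergence in Collision Checks Among Unknown Semialgebraic Obstacles, with the Exact Rate for Generic Disjoint Convex Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informed RRT\* can converge linearly (i.e., geometrically) to the shortest path when there are no obstacles. Its authors left open whether linear convergence is possible when obstacles are present.

This paper shows that it is possible, with progress measured in collision checks. One deterministic planner, which only asks whether individual states are free, handles every feasible problem whose free space is bounded, semialgebraic, and equal to the interior of its closure. For every sufficiently large budget $N$, it returns a collision-free path within $2^{-\kappa N}$ of the optimal length. The constant $\kappa>0$ and the threshold on $N$ depend on the problem, but the planner is told nothing about the obstacles. Among polyhedral obstacles, the same holds when every returned edge must also be checked within the budget. No such result holds for analytic obstacles.

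The best possible rate is then determined for disjoint convex polytopes in $\mathbb R^n$. On almost every such problem whose optimum has $k\ge1$ bends, a planner that knows its budget attains error $2^{-(2+o(1))N/(k(n+2))}$ with state and segment checks. No planner that asks yes/no questions does better outside a null set of problems. Anytime versions of these planners lose at most a factor of four in the exponent.

## I. Introduction

Sampling-based planners learn about obstacles through a collision checker. Planners such as RRT\* and PRM\* [2] converge to the optimum as the number of checks grows. Their usefulness for precise planning depends on how quickly they do so, and the available guarantees are generally polynomial, with exponents that worsen with state dimension [3]–[5].

Gammell, Barfoot, and Srinivasa [1] found an exception. Their Informed RRT\* samples only the ellipsoid of states that could shorten the current solution. With no obstacles and an infinite rewiring radius, its expected error asymptotically contracts by $(n-1)/(n+1)$ per iteration. The optimum in that setting is a straight line. They close by suggesting that heuristics built from more information about the problem might give linear convergence among obstacles.

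This paper studies the question behind that suggestion: can a planner with only a collision checker converge linearly among obstacles, and how quickly? The planners given here are not variants of RRT\*. They obtain the additional information from the checker itself, by placing samples where each answer halves an uncertainty about the obstacles.

Linear convergence holds for all semialgebraic problems in the sense of Definition 1. Corners, cusps, tangent obstacles, and multiple optima are allowed. Two facts combine to give this result. The obstacles can be learned to exponential accuracy, and keeping a small distance from them costs at most a power of that distance.

For almost every arrangement of disjoint convex polytopes that blocks the straight line, the optimal contraction per check is exactly

$$
\mu^*=2^{-\frac{2}{k(n+2)}},\tag{1}
$$

where $k$ is the number of bends of the optimum. The obstacles affect this rate only through $k$. As in the obstacle-free case, $1-\mu^*$ is of order $1/n$ for fixed $k$.

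All of these results are asymptotic for a fixed problem. They count collision checks and do not bound arithmetic.

Section II gives the definitions, and Section III reviews earlier work. Section IV proves linear convergence, and Section V proves (1). Section VI discusses limitations. The longer proofs are in the appendices.

### A. Statement of Contributions

This paper:

- Proves that requiring clearance $\rho$ increases the optimal length of any semialgebraic problem by at most a power of $\rho$ (Theorem 5).
- Gives one planner that converges linearly on every semialgebraic problem using only state checks (Theorem 6).
- Gives a planner that checks every edge it returns and converges linearly on every polyhedral problem (Theorem 7).
- Shows that no planner converges linearly on all problems with analytic obstacles (Theorem 9).
- Determines the optimal rate for almost every problem with disjoint convex polytopes, for planners that know their budget (Theorems 14 and 15 and Corollary 16).

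## II. Problems, Checks, and Rates

Throughout, $n\ge2$, $X=[0,1]^n$, and $Q=[-1,2]^n$. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. Constants, including those in $O(\cdot)$, may depend on the problem.

**Definition 1 (Planning problem).** A problem consists of an open free space $F\subset(0,1)^n$ with $F=\operatorname{int}(\operatorname{cl}F)$, and states $s,g$ in the same component of $F$. The obstacle set is $O=Q\setminus F$. A *solution* is a rectifiable path from $s$ to $g$ in $F$, and $c^*$ is the infimum of solution lengths. An *$\varepsilon$-solution* has length at most $c^*+\varepsilon$. The problem is *semialgebraic* if $F$ is.

Contact therefore counts as collision, and the condition on $F$ excludes obstacles of zero thickness. The *clearance* of a path is its distance from $O$. Let $c(\rho)$ be the least length of a solution with clearance at least $\rho$. Let $c(\ell,\rho)$ be the same quantity for polygonal paths with at most $\ell$ edges.

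**Definition 2 (Checks and planners).** A *state check* reports whether a point lies in $F$. A *segment check* reports whether a segment lies in $F$. A planner receives $n,s,g$, and a budget $N$, makes at most $N$ checks, and may return a path. Its cost $c_N$ is the length of this path if it is a solution, and is infinite otherwise. A planner is *validating* if it only returns paths made of segments that it has checked and found free.

The planners below stop without a path if a step is undefined or the budget runs out.

**Definition 3 (Rate of convergence).** The rate of a planner on a problem is

$$
\mu=\limsup_{N\to\infty}(c_N-c^*)^{1/N}.
$$

Convergence is (at least) *linear* if $\mu<1$.

This equals the limit of successive error ratios used in [1] whenever that limit exists.

A planner can be made anytime by running it with budgets $1,2,4,\dots$ and reporting the latest result. After $N$ checks in total, a run with budget greater than $N/4$ has finished. A rate $\mu<1$ therefore gives an anytime rate of at most $\mu^{1/4}$.

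## III. Prior Work on Convergence Rates

### A. Roadmaps and Trees

Janson et al. [3] prove an $O(N^{-1/n+\gamma})$ rate in the number of samples, for any $\gamma>0$, for FMT\* and PRM\* without obstacles. Janson, Ichter, and Pavone [4] and Tsao, Solovey, and Pavone [5] allow obstacles. They compare against the best path of a prescribed clearance and use polynomially many samples in the inverse tolerance.

The bounds here are logarithmic in the inverse tolerance and compare against $c^*$. In exchange, they assume semialgebraic obstacles and hold beyond a problem-dependent threshold.

### B. Focused and Local Search

Informed sampling has been extended to local subsets [7], approximations of the set of improving states [8], and Riemannian costs [9]. Sampling has also been interleaved with local optimization [6]. These methods improve practical performance. I know of no earlier proof of global linear convergence for a black-box planner on all polyhedral problems, nor of a matching bound on the rate.

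### C. Probing and Active Learning

Recovering polytopes from exact boundary probes is classical [10]. Finding boundary points by line search and then interpolating is standard in active learning [11]. Balcan, Hanneke, and Vaughan [12] show that a fixed target can often be learned much faster than its accuracy can be certified. Worst-case obstructions for polynomial thresholds are discussed in [13], and exponential rates with membership queries are studied in [14]. Counting lower bounds for arbitrary binary questions appear in [15].

Alg. 1 and Lemma 8 build on these ideas. Planning needs more than a small volume of misclassified states, since one missed sliver can invalidate a path. Attaining (1) also requires measuring only the quantities that determine the path.

### D. Known Obstacles

Semialgebraic models of planning go back to Schwartz and Sharir [16]. The local structure of polyhedral shortest paths, recalled in Lemma 10, is studied in [17], [18]. Computing them in three dimensions is NP-hard [19], and precision-sensitive algorithms are given in [20].

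Kurdyka and Orro [21] split a subanalytic set into pieces whose inner distance is within a factor $1+\varepsilon$ of Euclidean distance. Theorem 5 rests on a quantitative version of their idea, with polynomially many pieces and an additive error.

## IV. Linear Convergence on Semialgebraic Problems

The following standard facts are used [22], [23]. All sets, maps, and families in them are semialgebraic.

- **(S1) Growth.** A positive function of $t>0$ is at least $t^b$ for some $b$ and all small $t$. If every function in a family tends to zero as $t\downarrow0$, then there is one rational $\alpha>0$ such that each is at most $t^\alpha$ for small $t$. The threshold may depend on the function.
- **(S2) Hardt triviality.** The parameter space of a family of sets has a finite partition such that, over each piece, the family is homeomorphic to the product of that piece with a fixed fibre. The homeomorphism preserves the parameter.
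- **(S3) Decomposition.** A set is a finite union of cells, each of which is a $C^2$ graph over an open subset of a coordinate subspace. For nonempty $A$, $\dim(\operatorname{cl}A\setminus A)<\dim A$. Compact sets can be triangulated compatibly with given subsets. Points in a common component of a set are joined by arcs from one family, and the components of the members of a family again form a family.
- **(S4) Monotonicity.** In a family of arcs, each coordinate has a bounded number of monotone pieces. Length is therefore at most a constant times diameter.

### A. Learning the Obstacles

For a polynomial $P$ and a point $a\in Q$ with $|P(a)|>t\ge0$, let $U(P,a,t)$ be the component of $\{x\in Q:|P(x)|>t\}$ containing $a$. These sets increase to the bounded set $U(P,a,0)$ as $t\downarrow0$. By (S1) and (S3), there is an exponent $\alpha(n,d)>0$ such that, for every $P$ of degree at most $d$, every such $a$, and all sufficiently small $t$,

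$$
\sup_{x\in U(P,a,0)}\operatorname{dist}\big(x,U(P,a,t)\big)\le t^{\alpha(n,d)}.\tag{2}
$$

A *unit polynomial* has a coefficient vector of norm one. The *monomial matrix* of a list of points has one row per point, containing the values of all monomials of degree at most $d$.

**Alg. 1:** $\mathtt{Learn}(M)$

1. Check every point of the finest grid $2^{-j}\mathbb Z^n\cap Q$ with at most $M/2$ points. Call a grid edge a *bracket* if exactly one of its ends is free.
2. Find the least $d$ for which some unit polynomial of degree at most $d$ has absolute value at most $2^{-j/2}$ at the free end of every bracket. Set $m=\binom{n+d}{n}-1$.
3. Select $m$ brackets whose free ends maximize the $m$-th singular value of the monomial matrix.
4. Bisect each selected bracket $\lfloor M/(2m)\rfloor$ times, keeping one end free and one in collision. Set $\eta=2^{-\lfloor M/(2m)\rfloor}$. Let $\widehat P$ be a unit polynomial of degree at most $d$ that vanishes at the final free ends.
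5. Let $\widehat O$ be the union of the components of $\{x\in Q:|\widehat P(x)|>\sqrt\eta\}$ that contain a colliding grid point. Return $\widehat O$ and $\rho=\eta^{\alpha(n,d)/4}$.

**Lemma 4 (Exponentially accurate obstacles).** *For every semialgebraic problem there is $\kappa>0$ such that, for all large $M$, the output of Alg. 1 satisfies*

$$
\widehat O\subset O,\qquad \sup_{x\in O}\operatorname{dist}(x,\widehat O)<\rho\le2^{-\kappa M}.
$$

*Proof.* See Appendix A. ∎

### B. The Cost of Clearance

An accurate model is only useful if a small safety margin has a small cost. This is not immediate, because near-optimal paths may follow curved passages whose width tends to zero.

**Theorem 5 (A power bound on the cost of clearance).** *For every semialgebraic problem there are $C,\beta>0$ such that $c(\rho)\le c^*+C\rho^\beta$ for all small $\rho$.*

*Proof.* See Appendix B. ∎

That proof and the proof of Theorem 7 use the following *shortcutting* observation. If finitely many open sets cover a solution, then there is a sequence of points along it, from $s$ to $g$, such that each hop has both ends in one set and no set is used twice. To obtain it, subdivide the path finely and, whenever a set is used twice, delete the intermediate points.

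### C. Planning in the Learned Model

Given $(\widehat O,\rho)$, let $\mathtt{Plan}(\ell)$ return a shortest polygonal path from $s$ to $g$ in $X$ with at most $\ell$ edges and distance at least $2\rho$ from $\widehat O$. This is a semialgebraic optimization problem and requires no checks.

When Lemma 4 applies, the result has true clearance at least $\rho$. Since $\widehat O\subset O$, its length is at most $c(\ell,2\rho)$.

**Theorem 6 (Linear convergence with state checks).** *Run $\mathtt{Learn}(N)$ and then $\mathtt{Plan}(\lceil\rho^{-2}\rceil)$. For every semialgebraic problem there is $\kappa>0$ such that, for all large $N$, the result is a solution and*

$$
c_N-c^*\le2^{-\kappa N}.
$$

*Proof.* Inscribe a polygon, at arc-length spacing at most $\rho$, in a shortest path of clearance $3\rho$. The polygon is no longer than that path, has clearance at least $2\rho$, and has $O(1/\rho)$ edges. For large $N$,

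$$
c_N\le c(\lceil\rho^{-2}\rceil,2\rho)\le c(3\rho)\le c^*+C(3\rho)^\beta .
$$

Lemma 4 makes the last term exponentially small. ∎

A validating planner returns at most $N$ edges, so its cost is at least $\lim_{\rho\downarrow0}c(N,\rho)$ even if it knows the obstacles. The next result matches this benchmark up to a factor of two in the number of edges and an exponentially small clearance.

**Theorem 7 (Linear convergence with validated edges).** *Run $\mathtt{Learn}(\lfloor N/2\rfloor)$ and $\mathtt{Plan}(\lfloor N/2\rfloor)$, and check each edge of the result. For every semialgebraic problem there is $\kappa>0$ such that, for all large $N$,*

$$
c_N\le c\big(\lfloor N/2\rfloor,2^{-\kappa N}\big).
$$

*Convergence is linear whenever solutions with a bounded number of edges approach $c^*$. This includes every problem obtained by removing finitely many full-dimensional closed convex polytopes, possibly overlapping, from $(0,1)^n$.*

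*Proof.* The inequality follows from Lemma 4 and the bound on $\mathtt{Plan}$. If $\ell$ edges suffice, then $c(\ell,\rho)-c^*$ is a semialgebraic function of $\rho$ that tends to zero, and (S1) gives linear convergence.

In the polyhedral case, the complement of each polytope is a finite union of open halfspaces. Thus $F$ is a finite union of open convex sets. Shortcutting replaces any solution by one that is no longer and has at most one edge per set. ∎

Theorem 6 also applies to path length in joint angles, for arms with semialgebraic links and obstacles and bounded revolute joints, under the conditions of Definition 1. Such a free space is semialgebraic in the coordinates $\tan(\vartheta_i/J)$, for a large even integer $J$. This change of coordinates is known and bi-Lipschitz, so Alg. 1 can be run there. Appendix B uses only (S1)–(S4), which also hold for globally subanalytic sets [23] and so apply in the original angles.

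### D. Analytic Obstacles

Both lower bounds in this paper use the same counting argument. A *binary planner* may ask any $N$ yes/no questions about the problem and may be randomized. Every planner of Definition 2 is binary.

**Lemma 8 (Counting answers).** *Fix a finite measure on a class of problems with a common start and goal. Suppose that each path is an $\varepsilon$-solution on a set of measure at most $v(\varepsilon)$, and that $\sum_N2^Nv(\varepsilon_N)<\infty$. For any binary planner and almost every problem, almost surely $c_N-c^*>\varepsilon_N$ for all large $N$.*

*Proof.* With its random bits fixed, the planner has at most $2^N$ possible outputs. It returns an $\varepsilon_N$-solution on a set of measure at most $2^Nv(\varepsilon_N)$. Apply the Borel–Cantelli lemma and then Fubini's theorem. ∎

**Theorem 9 (No linear convergence for analytic obstacles).** *There is a distribution on planar problems, each with one obstacle bounded above by a concave analytic graph, on which every binary planner almost surely has $c_N-c^*>2^{-12\sqrt N}$ for all large $N$.*

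*Proof.* See Appendix E. ∎

## V. The Exact Rate Among Convex Polytopes

In this section, $F$ is the open unit cube minus pairwise disjoint, full-dimensional, compact convex polytopes contained in it. Fix $s$, $g$, and the number of facets of each polytope.

A facet $H$ has an outward unit normal $\nu_H$ and a signed height $\operatorname{ht}_H(x)=\nu_H\cdot x-b_H$. The parameter $\theta$ lists all pairs $(\nu_H,b_H)$ and ranges over an open subset of a product of copies of $S^{n-1}\times\mathbb R$. "Almost every" refers to the natural measure on this set.

### A. The Geometry of the Optimum

A *ridge* is a face of dimension $n-2$. A path from $s$ to $g$ is *nonpenetrating* if it avoids the interiors of the polytopes. For $x=(x_1,\dots,x_k)$, with $x_0=s$ and $x_{k+1}=g$, define

$$
L(x)=\sum_{i=1}^{k+1}|x_i-x_{i-1}|,\qquad u_i(x)=\frac{x_i-x_{i-1}}{|x_i-x_{i-1}|},\qquad f_i(x)=u_i(x)-u_{i+1}(x).
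$$

The vector $f_i$ is the gradient of $L$ with respect to $x_i$.

**Lemma 10 (The bends of a shortest path).** *Every shortest nonpenetrating path is polygonal. Its bends $p=(p_1,\dots,p_k)$ have the following properties.*

*(a) Each $p_i$ is in the relative interior of a ridge $R_i$, with direction space $T_i$. Near $p_i$ the obstacle is $p_i+T_i+W_i$, for a planar wedge $W_i\subset T_i^\perp$. The projections of $-u_i(p)$ and $u_{i+1}(p)$ onto $T_i^\perp$ are independent and generate a cone containing $W_i$. The vector $f_i(p)$ is a strictly positive combination of the normals of the two facets of $R_i$.*

*(b) These facets can be named $H_i^-$ and $H_i^+$ so that the only possible coincidences are $H_i^+=H_{i+1}^-$.*

*(c) The point $p$ is the unique minimizer of $L$ on $\prod_i\operatorname{aff}R_i$, and the Hessian of this restriction is positive definite at $p$.*

**Definition 11 (Regular problem).** A problem is *regular* if its shortest nonpenetrating path is unique, and each edge either lies in a facet or has relative interior disjoint from the obstacles.

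**Lemma 12 (Stability of regular problems).** *A regular parameter has a neighbourhood $\Theta$ and constants $C,\varepsilon_0>0$ such that the following hold for every $\theta\in\Theta$.*

*(a) The problem is regular, with the same sequence of ridges. Its bends $p(\theta)$ are smooth in $\theta$, and $c^*=L(p(\theta))$.*

*(b) If each $x_i$ is within $\varepsilon_0$ of $p_i(\theta)$ and strictly above both facets of $R_i$, then the polygon through $x$ is a solution.*

*(c) For $\varepsilon\le\varepsilon_0$, every $\varepsilon$-solution passes in order through points $q_1,\dots,q_k$ with*

$$
\operatorname{dist}(q_i,R_i)\le C\varepsilon,\qquad |q_i-p_i(\theta)|\le C\sqrt\varepsilon,\qquad L(q)\ge c^*.
$$

**Lemma 13 (Regular problems are generic).** *Almost every parameter is regular.*

*Proof of Lemmas 10, 12, and 13.* See Appendix C. ∎

Lemma 12 explains the constant in (1). Each bend has two coordinates across its ridge, which are needed to precision $\varepsilon$. It has $n-2$ coordinates along the ridge, which are needed to precision $\sqrt\varepsilon$. This amounts to $\tfrac12(n+2)\log_2(1/\varepsilon)$ bits per bend. The rest of this section shows that all these bits are necessary and that each can be obtained with asymptotically one check.

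### B. Attaining the Rate

The planner first builds a coarse polytope model. It then solves the optimality equations of the true problem by a quasi-Newton method, measuring only their residuals.

Let $T_i'$ be the direction space of the $i$-th ridge on the model's shortest path, and let $E_i$ be its two-dimensional orthogonal complement. Let $\pi_i(y)$ be the point where the plane $y+E_i$ meets the affine hull of the *true* ridge. The map $\pi_i$ is affine and unknown.

In this plane, the obstacle is locally a wedge with apex $\pi_i(y)$. Suppose that a unit vector $w\in E_i$ has negative inner product with every direction of the wedge. A *probe* checks the segment of length $1/N$ in this plane that is perpendicular to $w$ and centred at $y+tw$. Sufficiently near the apex, it collides exactly when $t\le w\cdot(\pi_i(y)-y)$.

Bisection with probes therefore measures the following $n$ numbers at each estimated bend $x_i$:

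$$
w\cdot(\pi_i(x_i)-x_i),\tag{3}
$$

for the two unit vectors $w$ that trisect the angle between the model's facet normals, and

$$
f_i(x)\cdot\big(\pi_i(x_i+v/N)-x_i\big),\tag{4}
$$

for the $n-2$ vectors $v$ of an orthonormal basis of $T_i'$. They determine the residual $\Gamma=(\Gamma_1,\dots,\Gamma_k)$, where

$$
\Gamma_i(x)=\Big(\pi_i(x_i)-x_i,\ \big(f_i(x)\cdot(\pi_i(x_i+v)-\pi_i(x_i))\big)_v\Big).\tag{5}
$$

**Alg. 2:** $\mathtt{Refine}(N)$

1. Set $B=\lceil\sqrt N\rceil$ and $\delta=2^{-2B}$. Run $\mathtt{Learn}(\lfloor N^{3/4}\rfloor)$.
2. Group the points of $\widehat O$ by the components of its $2\delta$-neighbourhood, and discard the group that leaves $X$. Replace each other group by a convex polytope with the fewest facets among those within Hausdorff distance $\delta$ of it.
3. Compute the shortest nonpenetrating path of this model. Let $x$ be its $k$ bends and set $h=N\delta$. Let $J$ be the Jacobian of (5) at $x$, calculated with the model's ridges.
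4. Repeat the following $I=\lfloor(N-N^{4/5})/(k(n+2)B)\rfloor$ times. Bisect each number in (3) and (4) from $[-Nh,Nh]$ down to width $2^{-B}h/N^2$. Form the resulting estimate $\widehat\Gamma$, and set $x\leftarrow x-J^{-1}\widehat\Gamma$ and $h\leftarrow2^{-B}h$.
5. Bisect the numbers in (3) from $[-Nh,Nh]$ down to width $h^2$. Move each resulting estimate of $\pi_i(x_i)$ by $Nh^2$ times the sum of its two model normals.
6. Check the $k+1$ edges through these points, and return the path if they are free.

**Theorem 14 (The rate of Alg. 2).** *Alg. 2 is deterministic and validating. On every regular problem with $k\ge1$ bends,*

$$
c_N-c^*\le2^{-\frac{2N}{k(n+2)}+O(N^{4/5})}\quad\text{as }N\to\infty.
$$

*Proof.* See Appendix D. ∎

### C. Optimality of the Rate

**Theorem 15 (A lower bound for all binary planners).** *Fix any binary planner. For almost every problem with $k\ge1$ bends, almost surely*

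$$
c_N-c^*>\big(N^22^N\big)^{-\frac{2}{k(n+2)}}\quad\text{for all large }N.
$$

*Proof.* See Appendix E. ∎

**Corollary 16 (The optimal rate among disjoint convex polytopes).** *On almost every problem with $k\ge1$ bends, Alg. 2 has rate exactly $2^{-2/(k(n+2))}$. No binary planner has a smaller rate on a set of such problems of positive measure.*

*Proof.* Combine Lemma 13 with Theorems 14 and 15. ∎

## VI. Discussion & Conclusion

Obstacles do not prevent linear convergence. On every semialgebraic problem, $O(\log(1/\varepsilon))$ state checks give an $\varepsilon$-solution (Theorem 6). For generic disjoint convex polytopes, the necessary and sufficient number of checks is $(\tfrac12k(n+2)+o(1))\log_2(1/\varepsilon)$. A segment checker is asymptotically as informative there as an oracle that answers any yes/no question (Corollary 16).

These results have several limits. They assume an exact checker. The threshold on $N$ depends on the problem and may be very large, since a small opening must be found before it can be used. The planners do not certify that this threshold has been passed, and before it the unvalidated output of Theorem 6 may collide. Their internal computations can be expensive and include NP-hard problems [19]. No experiments are reported.

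Two questions remain. The best anytime exponent among disjoint polytopes is determined here only to within a factor of four. The exact rates for overlapping or curved obstacles are also not determined.

## Appendix A: Proof of Lemma 4

*The boundary polynomial.* Every ball centred on $\partial F$ meets both $F$ and the complement of $\operatorname{cl}F$, so $\partial F$ disconnects it. Hence $\partial F$ has dimension $n-1$ at each of its points. Let $P$ be a unit polynomial of least degree, $d_0$, that vanishes on $\partial F$.

Let $P'$ be another nonzero polynomial of degree at most $d_0$ that vanishes there. Write $P=GA$ and $P'=GA'$ with $A,A'$ coprime. Their common zeros have dimension at most $n-2$, so $G$ vanishes on a dense subset of $\partial F$ and hence on all of it. Minimality forces $A$ and $A'$ to be constants.

There are consequently $\binom{n+d_0}{n}-1$ points $z_i\in\partial F$ whose monomial matrix in degree $d_0$ has full row rank and kernel spanned by $P$. By compactness, there is $\gamma>0$ such that every unit polynomial of degree below $d_0$ has absolute value at least $\gamma$ at some $z_i$.

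*Steps 1–3.* Every small cube centred at $z_i$ contains open subsets of $F$ and $O$. For a fine grid it contains free and colliding grid points, and therefore a bracket. Brackets thus converge to every $z_i$ as $M\to\infty$, and eventually no degree below $d_0$ passes Step 2.

Every bracket contains a point of $\partial F$, so $|P|=O(2^{-j})$ at its ends. Hence $d=d_0$ for large $M$. The brackets near the $z_i$ are candidates in Step 3, so the selected singular value is bounded below by a positive constant. This remains true after bisection, which moves each point by at most $2^{-j}$.

*Step 4.* At the final free ends, $|P|=O(\eta)$. The kernel of their monomial matrix is spanned by $\widehat P$. The singular-value bound gives, after a choice of sign,

$$
\sup_Q|P-\widehat P|=O(\eta)=o(\sqrt\eta).
$$

*Step 5.* A component of $\{|\widehat P|>\sqrt\eta\}$ therefore contains no zero of $P$. It misses $\partial F$ and lies wholly in $F$ or wholly in $O$. This proves $\widehat O\subset O$.

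The set $\{x\in Q:P(x)\ne0\}$ has finitely many components. Those contained in $O$ have a union that is dense in $O$, because $O$ is the closure of its interior. Fix a dyadic point $a$ in each of them. For large $M$, each $a$ is a colliding grid point and $U(P,a,2\sqrt\eta)\subset\widehat O$.

By (2), every point of $O$ is within $(2\sqrt\eta)^{\alpha(n,d_0)}<\rho$ of $\widehat O$. Since $d$ and $m$ are eventually constant, $\rho\le2^{-\kappa M}$ for some $\kappa>0$. ∎

## Appendix B: Proof of Theorem 5

A near-optimal path is first replaced by polynomially many arcs of bounded complexity. These arcs are then moved away from the obstacles.

### A. A Cover by Nearly Convex Sets

**Lemma 17 (A polynomial cover).** *Let $Z\subset\mathbb R^n$ be compact and semialgebraic. There are a constant $A$ and a semialgebraic family of arcs in $F$ with the following property for all small $\varepsilon$. The points of $F$ within $\varepsilon^A$ of $Z$ are covered by at most $\varepsilon^{-A}$ open sets $S_a\subset F$. There are numbers $\delta_a\ge0$ with $\sum_a\delta_a\le\varepsilon$ such that any $x,y\in S_a$ are joined by an arc of the family of length at most*

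$$
(1+\varepsilon)|x-y|+\delta_a .
$$

*Proof.* Use induction on $j=\dim Z$, the empty set being trivial.

*A lower-dimensional exceptional set.* Decompose $Z$ into cells, and put the closures of those of dimension below $j$ into a set $Z'$. Each remaining cell is the graph of a $C^2$ map $\varphi:V\to\mathbb R^{n-j}$, with $V\subset\mathbb R^j$ open. For each such cell, apply (S2) to the family

$$
Y_{u,h}=\{w:|w|<h,\ (u,\varphi(u)+w)\in F\},\qquad (u,h)\in V\times(0,1).
$$

Let $E\subset V\times(0,1)$ be the union of the relative boundaries of the resulting pieces. Then $\dim E\le j$, and every connected subset of $V\times(0,1)$ that misses $E$ lies in one piece. By (S3), the closed set

$$
V_0=\partial V\cup\{u:(u,0)\in\operatorname{cl}E\}
$$

has dimension below $j$. Add to $Z'$ the part of the closure of the graph that lies over $V_0$. This part is contained in the frontier of the graph together with the graph over $V_0\cap V$. Thus $Z'$ is compact and $\dim Z'<j$.

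Apply the induction hypothesis to $Z'$ with $\varepsilon/2$. It covers the points of $F$ within $2r$ of $Z'$, where $2r=(\varepsilon/2)^{A'}$ for a constant $A'$.

*Tubes over the remainder.* Let $V_r$ consist of the $u\in V$ whose graph points are at least $r$ from $Z'$. It is a compact subset of $V\setminus V_0$. By compactness, there is $t>0$ such that every open cube of side $t$ centred in $V_r$ has three properties:

- It lies in $V$.
- On it, $|D\varphi|$ and $|D^2\varphi|$ are at most $1/t$.
- Its product with $(0,t]$ misses $E$.

These conditions are semialgebraic in $(r,t)$ and persist when $t$ decreases. By (S1), they hold with $t=r^b$ for some $b\ge1$ and all small $r$.

Set $l=\varepsilon^2r^{2b}$ and $h=\varepsilon^2l^n$. Take an $l/4$-net of $V_r$ with $O(l^{-j})$ points. For each open cube $G$ of side $l$ centred at a net point, form the tube

$$
\mathcal T_G=\{(u,\varphi(u)+w):u\in G,\ |w|<h\}.
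$$

The derivative bound shows that these tubes contain all points within $hr^b/4$ of the graph over $V_r$. Together with the inductive cover, the tubes of all the cells cover every point of $F$ within $hr^b/4$ of $Z$.

Take the components of the sets $F\cap\mathcal T_G$ as the new sets $S_a$. Triviality identifies $F\cap\mathcal T_G$ with $G\times Y$, where $Y$ is one of finitely many fixed fibres. Each tube therefore contributes a bounded number of components.

*Arcs.* Let $x,y$ lie in one such component, with coordinates $(u,z)$ and $(u',z')$ in $G\times Y$. Move straight from $u$ to $u'$ with $z$ fixed, and then move from $z$ to $z'$ along an arc given by (S3). These arcs belong to one semialgebraic family, with $h$ among its parameters.

Write the arc in $\mathbb R^n$ as $(u(t),\varphi(u(t))+w(t))$. Since $|w(t)|<h$, (S4) bounds the length of $w$ by $O(h)$. On $G$, $D\varphi$ varies by $O(lr^{-b})$, which is at most $\varepsilon$. During the straight move, the velocity of $(u(t),\varphi(u(t)))$ thus differs from its mean by at most $\varepsilon$ times the norm of that mean. This curve has length at most $1+\varepsilon$ times its chord, and its chord is at most $|x-y|+2h$.

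The new sets therefore satisfy the length bound with $\delta_a=O(h)$. These errors sum to $O(l^{-j}h)=O(\varepsilon^2)\le\varepsilon/2$. Finally, $r$, $l$, and $h$ are bounded below by fixed powers of $\varepsilon$, so a large enough $A$ completes the induction. ∎

### B. Moving Away from the Obstacles

Apply Lemma 17 with $Z=X$. Shortcut an $\varepsilon$-solution using this cover, and replace each hop by its arc. The result is a solution $\sigma$ made of at most $\varepsilon^{-A}$ arcs from one fixed family, with length at most

$$
(1+\varepsilon)(c^*+\varepsilon)+\varepsilon=c^*+O(\varepsilon).
$$

Triangulate $\operatorname{cl}F$ with $\partial F$ as a subcomplex. After a barycentric subdivision, a point lies in $F$ exactly when it has positive barycentric weight on the vertices outside $\partial F$. For such a point $x$, let $\bar x$ be obtained by keeping only those weights and normalizing them.

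Define $\Phi_t(x)=(1-t)x+t\bar x$ in the simplicial complex, and transfer this map to $F$. This gives a semialgebraic family of continuous maps $\Phi_t:F\to F$.

Points of $\Phi_t(F)$ have weight at least $t$ on vertices outside $\partial F$, so they lie in a compact subset of $F$. The triangulating homeomorphism is uniformly continuous, so $\Phi_t$ tends uniformly to the identity. By (S1), there are $a,b>0$ such that, for small $t$ and all $x\in F$,

$$
|\Phi_t(x)-x|\le t^a,\qquad \operatorname{dist}(\Phi_t(x),O)\ge t^b .
$$

As $\gamma$ ranges over the fixed family of arcs and $t$ varies, the curves $\Phi_t\circ\gamma-\gamma$ form a semialgebraic family. By (S4), each has length $O(t^a)$. Applying $\Phi_t$ to $\sigma$ thus adds $O(\varepsilon^{-A}t^a)$ to its length.

Join $s$ and $g$ to their images by segments. For small $t$, these add at most $2t^a$ to the length and have clearance bounded below. Choosing $t=\varepsilon^{(A+1)/a}$ gives

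$$
c\big(\varepsilon^{b(A+1)/a}\big)\le c^*+O(\varepsilon),
$$

which proves Theorem 5. ∎

## Appendix C: Proofs of Lemmas 10, 12, and 13

### A. Proof of Lemma 10

Shortest nonpenetrating paths exist by compactness. Such a path is straight away from the obstacles. It is also straight between any two visits to one facet, since the segment between them is nonpenetrating. It is therefore polygonal, with its bends on the obstacles.

(a) Near $p_i$, write the obstacle as $p_i+K$ for a convex cone $K$. Put $a=-u_i(p)$ and $b=u_{i+1}(p)$, so that $a+b\ne0$.

No curve on the unit sphere of length below $\pi$ joins $a$ to $b$ while avoiding $\operatorname{int}K$. Otherwise, the cone over that curve would unfold to a planar sector of angle below $\pi$, and a chord of the sector would shorten the path. In particular, the segment $[a,b]$ meets $\operatorname{int}K$.

Choose facets through $p_i$ with normals satisfying $\nu_a\cdot a\ge0$ and $\nu_b\cdot b\ge0$. These normals are distinct because $[a,b]$ meets $\operatorname{int}K$, and they are not opposite because $K$ has interior. Hence $T=\nu_a^\perp\cap\nu_b^\perp$ has dimension $n-2$.

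For a unit vector $z\in T$, join $a$ to $z$ and then $z$ to $b$ by shortest arcs in the two outer closed hemispheres. This curve avoids $\operatorname{int}K$. Its length and that of the corresponding curve through $-z$ sum to $2\pi$, so both equal $\pi$. It follows that $(a+b)\cdot z=0$.

The curve has a corner at $z$, since $b\ne-a$. If $z\notin K$, this corner could be cut, which is impossible. Thus $T\subset K$, and $p_i$ is in the relative interior of a ridge with $T_i=T$.

Let $a',b'$ be the projections of $a,b$ onto $T^\perp$. They have equal length, and $a'+b'=-f_i(p)\ne0$. The segment between them meets $\operatorname{int}W_i$, while their rays do not. They are therefore independent and generate a cone containing $W_i$.

The vector $a'+b'$ has positive inner product with both generators. Hence $f_i(p)\cdot w<0$ for every nonzero $w\in W_i$. This says that $f_i(p)$ is a strictly positive combination of the two facet normals.

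(b) Two bends on one facet are consecutive, because the path is straight between them. A facet thus contains at most two bends. Consecutive bends cannot share both facets, since $u_{i+1}(p)\notin T_i$. The stated naming follows.

(c) By (a), $p$ is a critical point of the restriction of $L$. Its second derivative in a direction $\xi\in\prod_iT_i$, with $\xi_0=\xi_{k+1}=0$, is

$$
\sum_{i=1}^{k+1}\frac{|\xi_i-\xi_{i-1}|^2-\big(u_i(p)\cdot(\xi_i-\xi_{i-1})\big)^2}{|p_i-p_{i-1}|}.
$$

If this vanishes, then $\xi_1$ is parallel to $u_1(p)\notin T_1$, so $\xi_1=0$. Induction gives $\xi=0$. The Hessian is therefore positive definite, and convexity of $L$ gives uniqueness. ∎

### B. Proof of Lemma 12

Let $\theta_0$ be regular, with shortest path $\sigma^*$. The neighbourhood $\Theta$ and the constant $\varepsilon_0$ are reduced as needed. Lemma 10(c) and the implicit function theorem give a smooth minimizer $p(\theta)$ of $L$ on the affine hulls of the perturbed ridges. Its points remain in the relative interiors of these ridges.

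At $\theta_0$, consider one edge and one polytope. Either they are disjoint, or the polytope has a facet $H$ such that each end of the edge is a bend on $H$ or is strictly above $H$. This is clear for an edge in a facet. An edge that touches the polytope only at a bend leaves its closed wedge, and so rises strictly above one of the two facets.

These alternatives persist under small perturbations, which proves (b). They also show that the polygon through $p(\theta)$ is nonpenetrating, satisfies the edge condition of Definition 11, and is a limit of solutions.

Fix $e_i$ with $-e_i\in\operatorname{int}W_i$ at $\theta_0$. By Lemma 10(a), $f_i(p)\cdot e_i>0$, and $\sigma^*$ crosses the hyperplane $\operatorname{aff}R_i+\mathbb Re_i$ at $p_i$.

Consider a nonpenetrating path for $\theta$ of length at most $L(p(\theta))+\varepsilon_0$, parametrized at constant speed. Such paths converge uniformly to $\sigma^*$ as $\theta\to\theta_0$ and $\varepsilon_0\to0$, by the Arzelà–Ascoli theorem and the uniqueness of $\sigma^*$. The path therefore crosses the perturbed hyperplanes in order, at points

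$$
q_i=r_i+t_ie_i,\qquad r_i\in R_i(\theta),
$$

near the bends. Here $t_i\ge0$, since otherwise $q_i$ would be inside an obstacle.

The derivative of $L$ in each direction $e_i$ is bounded below near $p$. Together with the positive-definite Hessian, this gives a constant $c>0$, uniform on $\Theta$, such that

$$
L(q)\ge L(p(\theta))+c\Big(\sum_it_i+|r-p(\theta)|^2\Big).
$$

The path has length at least $L(q)$. The polygon through $p(\theta)$ is thus the unique shortest nonpenetrating path, and (a) and (c) follow. ∎

### C. Proof of Lemma 13

By Lemma 10, a shortest path is determined by its sequence of ridges, and only finitely many sequences are possible. The parameters for which a given sequence yields a shortest path violating the edge condition form a semialgebraic set. So do those for which two given sequences both yield shortest paths. It suffices to show that these sets have empty interior.

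*The edge condition.* Suppose that an edge lies in no facet, but its relative interior meets a polytope. The intersection is a point or segment contained in a facet, and it contains at most one end of the edge.

If it contains neither end, choose a point $z$ in it. No facet through $z$ contains a bend, since the path would be straight from that bend to $z$. Moving these facets slightly outwards puts $z$ inside the obstacle.

If it contains an end $p_i$, it lies in a facet $H$ of $R_i$. This facet contains no other bend: the other end of the edge is outside the polytope, and the two edges at $p_i$ cannot both lie in $H$. Rotating $H$ slightly outwards about $R_i$ makes the edge penetrate the obstacle.

In both cases, the affine hulls of the ridges in the sequence are unchanged. The sequence determines the same polygon, which now penetrates. The parameter is therefore not an interior point of the set in question.

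*Ties.* Suppose that two different sequences yield shortest paths throughout an open set. Their lengths are equal smooth functions of $\theta$ there.

For either path, write $f_i(p)=\sum_H\lambda_{i,H}\nu_H$ as in Lemma 10(a). Changing $\operatorname{ht}_H$ by a small affine function $\psi$ changes the length, to first order, by

$$
-\sum_{i:\,p_i\in H}\lambda_{i,H}\,\psi(p_i).
$$

The restriction of $\psi$ to the hyperplane of $H$ is an arbitrary affine function. The two paths therefore have bends on the same facets, and their bends have the same weighted centroid on each facet.

If a facet has one bend, its centroid is that bend and lies on its relative boundary. If it has two, the centroid lies in its relative interior. A bend that is alone on one of its facets is consequently common to both paths. This applies to $p_1$, and to every $p_i$ with $H_i^-\ne H_{i-1}^+$.

Otherwise, $p_i$ is the point where the ray from $p_{i-1}$ through the centroid leaves $H_i^-$. Induction shows that it is also common to both paths. By symmetry, the paths have the same bends. Each visits them in order of shortest-path distance from $s$, so the sequences coincide, a contradiction. ∎

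## Appendix D: Proof of Theorem 14

All statements below hold for large $N$.

*The coarse model.* By Lemma 4, Step 1 has error below $\delta$. Since the polytopes are separated, Step 2 recovers the sets $\widehat O\cap K$, one for each true polytope $K$. The polytope $K$ is itself a candidate for the fit. The fitted polytope $K'$ thus has no more facets than $K$ and is within Hausdorff distance $2\delta$ of it.

Fix a point $z$ in the relative interior of a facet $H$ of $K$. The point $z+3\delta\nu_H$ lies outside $K'$, so some facet $H'$ of $K'$ has $\operatorname{ht}_{H'}(z)>-3\delta$. Also, $\operatorname{ht}_{H'}\le2\delta$ throughout $K$.

Applying this bound to a fixed half-ball about $z$ in $K$ gives $\nu_{H'}=\nu_H+O(\delta)$ and then $b_{H'}=b_H+O(\delta)$. Distinct facets of $K$ give distinct facets of $K'$, which accounts for all of them. The model parameter is therefore $\theta+O(\delta)$. By Lemma 12, Step 3 finds the correct sequence of ridges, with bends $x=p+O(\delta)$.

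*The probes.* Suppose that $|x-p|\le h\le N\delta$, as holds initially. The numbers (3) and (4) vanish at $p$ and are uniformly Lipschitz in $x$. They are $O(h)$ and lie in $[-Nh,Nh]$.

The numbers (3) are probed directly. For (4), put $y=x_i+v/N$, and write the component of $f_i(x)$ in $E_i$ as $\omega w$ with $|w|=1$ and $\omega>0$. Then (4) equals

$$
f_i(x)\cdot v/N+\omega\,w\cdot(\pi_i(y)-y).
$$

The first term is known and $\omega$ is bounded below, so a probe compares (4) with any threshold.

By Lemma 10(a), every direction $w$ used has inner product at most a negative constant with the unit directions of the wedge. Every probe lies within $O(1/N)$ of $p_i$ and sees only that wedge. The probe thresholds $t$ and the distances $|\pi_i(y)-y|$ are $O(N^2\delta)=o(1/N)$. If the line of a probe meets the wedge, it therefore does so within the checked segment. All comparisons are correct.

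*The iteration.* By Lemma 10(a), $\Gamma(p)=0$. When $T_i'=T_i$, a vector in the kernel of $D\Gamma(p)$ lies in $\prod_iT_i$ and in the kernel of the restricted Hessian, so it is zero. By continuity, $D\Gamma(p)$ has a uniformly bounded inverse for the actual model frames. Moreover, $J-D\Gamma(y)=O(N\delta)$ whenever $|y-p|\le N\delta$, so $J^{-1}$ is also bounded.

The numbers (3) determine $\pi_i(x_i)-x_i$ with bounded error amplification. Each remaining entry of (5) equals $N$ times the difference between (4) and $f_i(x)\cdot(\pi_i(x_i)-x_i)$. Hence $\widehat\Gamma-\Gamma(x)=O(2^{-B}h/N)$, and

$$
|x-J^{-1}\widehat\Gamma-p|=O\big(N\delta h+2^{-B}h/N\big)\le2^{-B}h .
$$

The invariant $|x-p|\le h$ is preserved. Step 4 ends with $h=N2^{-(I+2)B}$.

*The returned path.* Step 5 estimates each $\pi_i(x_i)$ to within $O(h^2)$. The displacement of order $Nh^2$ puts it strictly above both true facets, so Lemma 12(b) gives a solution. The points $\pi_i(x_i)$ lie on the true ridges, within $O(h)$ of the critical point $p$. Therefore

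$$
c_N-c^*=O(Nh^2)=2^{-\frac{2N}{k(n+2)}+O(N^{4/5})}.
$$

*The budget.* Step 1 uses at most $N^{3/4}$ checks. Step 4 uses $Ink(B+O(\log N))$, Step 5 uses $2k(IB+O(B))$, and Step 6 uses $k+1$. Since $I\le\sqrt N$, the total is

$$
k(n+2)IB+O(N^{3/4})\le N-N^{4/5}+O(N^{3/4})\le N .
$$

This proves Theorem 14. ∎

## Appendix E: Proofs of Theorems 9 and 15

### A. Proof of Theorem 9

Let $a_1,a_2,\dots$ be independent and uniform on $[0,1]$. For a small fixed $\tau>0$, define the concave analytic function

$$
\varphi_a(x)=\tfrac12-(x-\tfrac12)^2+\tau\sum_{j\ge1}a_j4^{-j}\cos(4\pi jx).
$$

Take $F=\{(x,y):0<x<1,\ \varphi_a(x)<y<1\}$, with $s=(0.05,0.31)$ and $g=(0.95,0.31)$. Both states are above the graph and below its tangent lines at all $x\in[\tfrac14,\tfrac34]$.

Let $K$ be the convex hull of $s$, $g$, and the part of the graph at height at least $0.31$. The convex hull of any solution contains $K$ and has perimeter at most the solution's length plus $|s-g|$. The upper boundary of $K$ is a limit of solutions, so $K$ has perimeter $c^*+|s-g|$.

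By Cauchy's formula, perimeter is the integral of the support function, which is Lipschitz. Adding a point at distance $t$ from $K$ therefore increases the perimeter by at least a constant times $t^2$. Every $\varepsilon$-solution stays within $O(\sqrt\varepsilon)$ of $K$. Over $[\tfrac14,\tfrac34]$ the tangent lines support $K$, so the solution is within $O(\sqrt\varepsilon)$ of the graph there.

If one path is an $\varepsilon$-solution for both $a$ and $a'$, then $|\varphi_a-\varphi_{a'}|=O(\sqrt\varepsilon)$ on this interval. Taking Fourier coefficients gives $|a_j-a_j'|=O(4^j\sqrt\varepsilon)$.

Put $\Lambda=\log_2(1/\varepsilon)$. For small $\varepsilon$, each of the first $\lfloor\Lambda/8\rfloor$ coefficients is thus confined to an interval of length $\varepsilon^{1/8}$. Hence $v(\varepsilon)\le2^{-(\Lambda/8)\lfloor\Lambda/8\rfloor}$. For $\Lambda=12\sqrt N$ and large $N$, this is at most $2^{-2N}$, and Lemma 8 applies. ∎

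### B. Proof of Theorem 15

By Lemma 13, countably many neighbourhoods from Lemma 12 cover almost all parameters. Fix one, $\Theta$, centred at $\theta_0$ and taken small enough for the argument below. By Lemma 8, it suffices to show that any fixed path $\sigma$ is an $\varepsilon$-solution on a subset of $\Theta$ of measure $O(\varepsilon^{k(n+2)/2})$, uniformly in $\sigma$.

*A near-optimal path locates its ridges.* Suppose that $\sigma$ is an $\varepsilon$-solution for both $\theta$ and $\theta'$. Let $q$ and $q'$ be the corresponding points from Lemma 12(c).

Since $L(q)\ge c^*(\theta)$, every part of $\sigma$ between consecutive points of $q$ exceeds its chord by at most $\varepsilon$. The same holds for its subarcs, and for $q'$. In particular, $q_i$ and $q_i'$ occur at nearly the same arc length along $\sigma$.

Assume by symmetry that $q_i$ comes first, and put $\Delta=q_i'-q_i$. Let $y$ be the later of $q_{i-1}$ and $q_{i-1}'$, and let $z$ be the earlier of $q_{i+1}$ and $q_{i+1}'$. Then

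$$
|q_i-y|+|\Delta|\le|q_i'-y|+\varepsilon,\qquad |\Delta|+|z-q_i'|\le|z-q_i|+\varepsilon .
$$

Let $u$ and $u'$ be the unit directions of $q_i'-y$ and $z-q_i$. The two inequalities give $|\Delta|\le u\cdot\Delta+\varepsilon$ and $|\Delta|\le u'\cdot\Delta+\varepsilon$. Adding them yields

$$
(2-|u+u'|)\,|\Delta|\le2\varepsilon .
$$

The vectors $u$ and $u'$ are close to the two distinct edge directions at the bend, so $|\Delta|=O(\varepsilon)$.

Keep $q$ fixed. For each $i$, let $\Psi_q(\theta')$ list the two heights $\operatorname{ht}_{H_i^-}(q_i)$ and $\operatorname{ht}_{H_i^+}(q_i)$, followed by the components of $f_i(q)$ along a smooth orthonormal basis of $T_i(\theta')$. This defines a map into $\mathbb R^{nk}$ that is smooth in $(q,\theta')$.

Whenever $\sigma$ is an $\varepsilon$-solution for $\theta'$, the $2k$ heights are $O(\varepsilon)$. The other $k(n-2)$ entries are $O(\sqrt\varepsilon)$, because $q=p(\theta')+O(\sqrt\varepsilon)$ and $f_i(p(\theta'))\perp T_i(\theta')$. Thus $\Psi_q(\theta')$ lies in a box of volume

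$$
O\big(\varepsilon^{2k+k(n-2)/2}\big)=O\big(\varepsilon^{k(n+2)/2}\big).
$$

*These conditions are independent.* At $\theta_0$ and $q=p(\theta_0)$, use the following $n$ variations for bend $i$.

1. If $H_i^-$ contains no earlier bend, translate it. Otherwise, rotate it about $\operatorname{aff}R_{i-1}$. This changes its height at $p_i$, because $p_i\notin\operatorname{aff}R_{i-1}$. It changes no entry of an earlier bend.
2. Translate $H_i^+$. This changes the second height. By Lemma 10(b), it changes no earlier entry.
3. Tilt $H_i^+$ about $p_i$, moving its normal in a direction $v\in T_i$. Both heights and all earlier entries are unchanged. To first order, the projection of $f_i(p)$ onto the ridge changes by $-\lambda v$, where $\lambda>0$ is the coefficient of $\nu_{H_i^+}$ in $f_i(p)$. A basis of $T_i$ gives $n-2$ such variations.

These variations form a triangular matrix with nonzero diagonal, so $\Psi_q$ is a submersion at $\theta_0$. By the implicit function theorem, for small $\Theta$ and uniformly over nearby $q$, the preimage of a box has measure at most a constant times its volume.

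Hence $v(\varepsilon)=O(\varepsilon^{k(n+2)/2})$. Lemma 8 with $\varepsilon_N=(N^22^N)^{-2/(k(n+2))}$ proves Theorem 15. ∎
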